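# The Value of Public Data in Private Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) convex optimization when $T$ losses in dimension $d$ arrive in a fixed, arbitrary order, every iterate is published, and each loss is public with probability $p$. For i.i.d. data, it is known that no algorithm substantially beats the better of two baselines: discarding the private data, or treating all data as private. We show that this fails for a fixed order, and we determine by how much. For $d\ge \epsilon T$, the minimax regret under $(\epsilon,\delta)$-DP is, up to logarithmic factors,
$$\min\Big\{T,\ \sqrt{T/p},\ \Big(\frac{dT}{p\epsilon^2}\Big)^{1/4},\ \Big(\frac{dT}{\epsilon^2}\Big)^{1/3}\Big\}.$$
The third term can be polynomially smaller than the optimal regret of either baseline. It is attained by a new tree-structured proximal method, in which public samples remove the harmful part of the privacy noise. The lower bound applies to all algorithms. Its proof shows that a private learner with small regret must have a trajectory of small nuclear norm.

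## 1 Introduction

Private training pipelines usually read their data sequentially. Jiang, Sharma, Wu and Joshi [1] analyze noisy gradient methods of this kind and propose interleaving public samples with the private ones. Their results compare upper bounds for particular algorithms, and they leave lower bounds open.

The existing minimax theory gives little support to mixing the two kinds of data. For i.i.d. convex losses, labeled public data cannot improve the rate beyond the better of the two baselines above [2, 3]. This raises a first question:

> *When data are read in a fixed order, can interleaved public samples beat every algorithm that uses only the public data, and every algorithm that keeps all data private?*

We study this question for a learner that publishes a model $x_t$ in the unit ball $\mathbb B\subset\mathbb R^d$ before reading the loss $f_t$. Its cumulative excess risk is the *regret*
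$$\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathbb B}\sum_{t=1}^T f_t(u).\tag{1}$$
A positive answer needs a lower bound for all fully private learners, so it leads to a second question:

> *What is the best privacy–regret trade-off that any algorithm can achieve with a given fraction of public data?*

We answer both questions for $d\ge\epsilon T$. Two scales govern the answer:
$$D=\sqrt d/\epsilon,\qquad B=\sqrt{T/p}.$$
Here $D$ is the cost of privacy on i.i.d. data, and $B$ is the regret of learning from the public samples alone.

**Our Contributions:**

1. **Proximal Tree Framework.** Section 3 gives an algorithm with regret $\widetilde O(\sqrt T+\sqrt{DB})$ in every dimension. It requires no smoothness.
2. **The Fully Private Baseline.** Section 4 gives regret $\widetilde O(\sqrt T+(D^2T)^{1/3})$ without public data. This is the benchmark that public data must beat.
3. **A Matching Lower Bound.** Section 5 proves that $\min\{T,B,\sqrt{DB},(D^2T)^{1/3}\}$ is optimal for every $p\in[0,1]$.

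For example, take $d=T$, $\epsilon=1$ and $p=T^{-1/3}$. Up to logarithms, both baselines have optimal regret $T^{2/3}$, while the optimal mixed algorithm has regret $T^{7/12}$.

### 1.1 Related Work

**Private Online Learning.** Tree aggregation [4, 5] gives regret $\widetilde O(\sqrt{DT})$ [6, 7]. Lazy sampling methods [8, 9] give $\widetilde O(\sqrt T+T^{1/3}\sqrt d/\epsilon^{2/3})$, and recent work obtains $\widetilde O(d^2\sqrt T+d^5/\epsilon)$ [10]. For i.i.d. losses the optimal regret is $\widetilde\Theta(\min\{T,\sqrt T+D\})$ [11]. Asi et al. [9] ask whether a fixed order is harder. None of these works uses public data.

**Using Public Data.** The closest works are [1, 2, 3]. Our algorithm builds a Bregman regularizer from the public loss, an idea due to Amid et al. [12]. We apply it to a smoothed Moreau envelope and recompute the private correction at every node of a tree.

**Techniques.** Section 4 uses privacy amplification by iteration (PABI) [13] and the Wasserstein analysis of Langevin dynamics [14]. As in [1], noise in later steps hides an earlier private step. The lower bound builds on fingerprinting and score attacks [15, 16], including their use for covariance estimation [17].

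## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log T$ and $\log(1/\delta)$. For convex $P$ and $h>0$, let
$$\operatorname{env}_hP(y)=\min_x\Big\{P(x)+\frac{\|x-y\|^2}{2h}\Big\},$$
and let $\operatorname{prox}_{hP}(y)$ be the minimizer.

An adversary fixes convex, $1$-Lipschitz losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$. Independent coins $b_t\sim\mathrm{Bernoulli}(p)$ are then drawn. In round $t$, the learner publishes $x_t\in\mathbb B$ and then receives $(f_t,b_t)$. The round is *public* if $b_t=1$.

**Definition 2.1 (DP with Public Data).** A learner is $(\epsilon,\delta)$-DP if the following holds for every fixed coin sequence $b$. Whenever two loss sequences differ in a single round $t$ with $b_t=0$, their output sequences $X,X'$ satisfy
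$$\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta\quad\text{for all measurable }S.$$

Let $\mathcal R$ be the infimum, over such learners, of the worst-case regret (1). The expectation is over the coins and the learner's randomness. We assume throughout that $T\ge2$, $0<\epsilon\le1$ and $0<\delta\le 1/e$. We set $B=\infty$ when $p=0$.

**Theorem 2.2 (Minimax Regret).** If $d\ge\epsilon T$ and $\delta\le T^{-20}$, then for every $p\in[0,1]$,
$$\mathcal R=\widetilde\Theta\Big(\min\big\{T,\ B,\ \sqrt{DB},\ (D^2T)^{1/3}\big\}\Big).$$

We use two conventions for the upper bounds.

First, iterates may leave $\mathbb B$. To restore the constraint, run the algorithm on the $1$-Lipschitz losses $\frac12(f_t+\operatorname{dist}(\cdot,\mathbb B))$ and publish the projections. This costs a factor of two in regret.

Second, we prove $\rho$-zCDP, meaning that the Rényi divergence of each order $\alpha>1$ is at most $\rho\alpha$. With $\rho=\epsilon^2/(9\log(1/\delta))$, this implies $(\epsilon,\delta)$-DP [18].

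## 3 Proximal Tree Framework

### 3.1 Algorithm

Pad the sequence with zero losses so that $T=2^L$. Let
$$P_t=\frac1p\sum_{s\le t}b_sf_s$$
be the reweighted public loss. Given $\eta,h,\sigma>0$, define for $0\le l\le L$
$$\Psi_l[P](y)=\mathbb E_{\zeta\sim\mathcal N(0,\,l\sigma^2I)}\Big[\operatorname{env}_hP(y+\zeta)+\frac{\|y+\zeta\|^2}{2\eta}\Big].$$
For convex Lipschitz $P$, this function is differentiable and $1/\eta$-strongly convex.

**Algorithm 1 (Prox-Tree).** Call $\mathrm{Run}((0,T],0)$. On a dyadic interval $I=(a,a+2^l]$ with *center* $c$, the procedure $\mathrm{Run}(I,c)$ does the following.

1. If $l=0$, publish $x_{a+1}=\operatorname{prox}_{hP_a}(c)$, receive $(f_{a+1},b_{a+1})$, and return.
2. Otherwise let $I_1,I_2$ be the halves of $I$, and draw independent $\zeta_1,\zeta_2\sim\mathcal N(0,\sigma^2I)$.
3. Call $\mathrm{Run}(I_1,c+\zeta_1)$.
4. Averaging over fresh coins $b'_s\sim\mathrm{Bernoulli}(p)$, compute
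$$\overline\Psi=\mathbb E_{b'}\,\Psi_l\Big[P_a+\frac1p\sum_{s\in I_1}b_s'f_s\Big],\qquad c'=\arg\min_y\big\{\overline\Psi(y)-\langle\nabla\Psi_l[P_a](c),y\rangle\big\}.$$
5. Call $\mathrm{Run}(I_2,c'+\zeta_2)$.

Private losses enter only in step 4. That step ignores the noise and the coins realized inside $I_1$. This independence makes the analysis telescope exactly.

### 3.2 Convergence and Privacy

**Theorem 3.1.** Let $p>0$ and $\sigma^2=2L\eta^2/\rho$. Algorithm 1 is $\rho$-zCDP with respect to the private rounds, and its regret is at most
$$\underbrace{\frac1{2\eta}+\frac{\eta T}2}_{\text{Optimization}}+\underbrace{\frac{hT}{2p}}_{\text{Public sampling}}+\underbrace{\frac{Ld\sigma^2}{2h}}_{\text{Injected noise}}.\tag{2}$$
For suitable $\eta$ and $h$, this is
$$O\bigg(\sqrt T+\Big(\frac{dT\log^2T}{p\rho}\Big)^{1/4}\bigg)=\widetilde O\big(\sqrt T+\sqrt{DB}\big).$$

See Appendix C for the proof.

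**Why a Geometric Mean?** Noise of norm $\gamma$ permits a learning rate of about $\gamma/D$, at a cost of $D/\gamma$. Undoing that noise is a learning problem of radius $\gamma$, which the public data solve at a cost of $\gamma B$. Balancing the two gives $\sqrt{DB}$.

## 4 Private Methods without Public Data

Split the stream into $k$ batches of size $m$, padding so that $T=km$. Let $F_j$ be the sum of the losses in batch $j$, and let
$$\Phi_j=\sum_{i\le j}F_i+\frac{\|\cdot\|^2}{2\eta}.$$
Set $a=k^{-3/2}$, $h=a\eta$ and $\tau=10\eta\sqrt k/\rho$.

**Algorithm 2 (Gradient Step with Noisy Replay).** Draw $x_1\sim\mathcal N(0,\eta\tau I)$. For $j=1,\dots,k$:

1. Publish $x_j$ throughout batch $j$. Let $g_j$ be the sum of the subgradients at $x_j$ of the losses in the batch, each chosen by a fixed rule.
2. With independent $\xi_0,\dots,\xi_k\sim\mathcal N(0,2h\tau I)$, compute
$$y_0=x_j-\eta g_j+\xi_0,\qquad y_i=\operatorname{prox}_{h\Phi_j}(y_{i-1})+\xi_i\quad(1\le i\le k).$$
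3. Set $x_{j+1}=y_k$.

**Theorem 4.1.** Algorithm 2 is $\rho$-zCDP with respect to all rounds. For suitable $\eta$ and $k$, its regret is
$$O\big(\sqrt T+(dT\log T/\rho)^{1/3}\big).$$

See Appendix D for the proof.

## 5 The Limits of Public Data

### 5.1 Lower Bound

**Theorem 5.1.** If $d\ge\epsilon T$ and $\delta\le T^{-20}$, then
$$\mathcal R\ge\frac{\min\{T,\ B,\ \sqrt{DB},\ (D^2T)^{1/3}\}}{\operatorname{polylog}T}.$$

The hard losses have two parts. A hinge term asks the learner to follow $k$ successive random directions, which a private learner can do only by moving in many dimensions. A penalty term charges for movement outside a hidden subspace, and privacy limits how many directions of that subspace the learner can find. Each penalty sample has low rank, so the public samples reveal only a small part of the hidden structure. Appendix E turns these two effects into conflicting bounds on the nuclear norm of the trajectory.

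*Proof of Theorem 2.2.* Theorem 5.1 is the lower bound. Publishing $0$ gives regret at most $T$. Projected online gradient descent on the unbiased losses $b_tf_t/p$ uses only public data. Its gradients have second moment at most $1/p$, so its regret is at most $B$. Theorems 3.1 and 4.1 give the other two terms. Their $\sqrt T$ terms are dominated, since $D,B\ge\sqrt T$. ∎

### 5.2 Regret Comparison

The table gives the optimal rates, up to logarithms, when $d\ge\epsilon T$ and $D\le T$. The i.i.d. column follows from [2, 11].

| Public fraction | i.i.d. losses | Fixed order | Optimal method for a fixed order |
|---|---|---|---|
| $p\le(D^2T)^{-1/3}$ | $D$ | $(D^2T)^{1/3}$ | Keep all data private |
| $(D^2T)^{-1/3}\le p\le T/D^2$ | $D$ | $\sqrt{DB}$ | Prox-Tree |
| $p\ge T/D^2$ | $B$ | $B$ | Use only public data |

Inside the middle range, mixing the two kinds of data gives a polynomial improvement over both baselines.

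## 6 Conclusion

For $d\ge\epsilon T$, we determined the minimax regret of private online convex optimization for every fraction of public data, up to logarithms. Interleaving public samples can improve the optimal rate polynomially for a fixed order, although it cannot do so for i.i.d. data. Appendix A discusses the limitations.

## Appendix A: Limitations

The upper bounds hold in every dimension, but we prove optimality only for $d\ge\epsilon T$. The full minimax rate in lower dimensions is not settled here.

The algorithms use exact expectations and exact convex minimization, and we make no claim about running time. The public rounds are a random subsample of the stream, so we do not cover unknown distribution shift.

Finally, our criterion is regret with all iterates published. Theorem 5.1 therefore does not settle the conjecture in [1] about the last iterate of a particular multi-epoch algorithm.

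## Appendix B: Preliminaries

**Lemma B.1 (Stability).** If $A,A'$ are $1/s$-strongly convex and $A-A'$ is $G$-Lipschitz, their minimizers are within distance $sG$. Consequently, if $P,P'$ are convex and $P-P'$ is $G$-Lipschitz, then $\|\operatorname{prox}_{hP}(y)-\operatorname{prox}_{hP'}(y)\|\le hG$ for all $y$, and $\operatorname{env}_hP-\operatorname{env}_hP'$ is $G$-Lipschitz.

*Proof.* Let $x,x'$ be the minimizers. Both $A(x')-A(x)$ and $A'(x)-A'(x')$ are at least $\|x-x'\|^2/(2s)$, and their sum is at most $G\|x-x'\|$. For the last claim, use $\nabla\operatorname{env}_hP(y)=(y-\operatorname{prox}_{hP}(y))/h$. ∎

**Lemma B.2 (PABI; Theorem 22 of [13]).** Two processes start at the same point. In step $i$, they apply nonexpansive maps $\psi_i,\psi_i'$ and add independent $\mathcal N(0,\sigma^2I)$ noise. Let $s_i=\sup_x\|\psi_i(x)-\psi'_i(x)\|$. Suppose $a_i\ge0$, and all partial sums of $s_i-a_i$ are nonnegative, with total zero. Then the order-$\alpha$ Rényi divergence between the final iterates is at most $\alpha\sum_ia_i^2/(2\sigma^2)$.

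**Lemma B.3 (Lemma 5 of [14], and [19]).** Let $\mathcal H(\mu)=\int\mu\log\mu$, and let $W_2$ be the Wasserstein distance. Suppose $\mu,\nu$ have finite second moments and $\mathcal H(\mu)<\infty$. With $\gamma_v=\mathcal N(0,vI)$,
$$W_2^2(\nu*\gamma_v,\mu)\le W_2^2(\nu,\mu)+v\big(\mathcal H(\mu)-\mathcal H(\nu*\gamma_v)\big),\qquad W_2^2(\gamma_v,\mu)\le2v\,\mathrm{KL}(\mu\|\gamma_v).$$

The next two facts are standard in fingerprinting arguments.

**Lemma B.4.** Let the real random variables $A,A'$ be $(\epsilon,\delta)$-indistinguishable, with second moments at most $V$ and $\mathbb EA'=0$. Then
$$|\mathbb EA|\le2\epsilon\,\mathbb E|A'|+4\sqrt{\delta V}.$$

*Proof.* Integrating the tail probabilities up to a level $K$ gives
$$\mathbb EA_+\le e^\epsilon\,\mathbb EA'_++\delta K+V/K,\qquad \mathbb EA'_-\le e^\epsilon\,\mathbb EA_-+\delta K+V/K.$$
Since $\mathbb EA'_\pm=\mathbb E|A'|/2$, we get $\mathbb EA\le\sinh(\epsilon)\,\mathbb E|A'|+2(\delta K+V/K)$. Take $K=\sqrt{V/\delta}$, and repeat for $-A$. ∎

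**Lemma B.5.** Let $\theta,\xi_1,\dots,\xi_m$ be independent $\mathcal N(0,I/d)$ vectors, and let $g_t=\alpha\theta+\xi_t$. If $w$ is a bounded function of $(g_t)$ and of independent randomness, then
$$\mathbb E\langle\theta,w\rangle=\alpha\sum_t\mathbb E\langle\xi_t,w\rangle.$$

*Proof.* The centered vector $\theta-\alpha\sum_t\xi_t$ is jointly Gaussian with $(g_t)$ and uncorrelated with it. Hence it is independent of $w$. ∎

## Appendix C: Proof of Theorem 3.1

### C.1 Privacy Analysis

Fix the coins and change one private loss $f_s$. The functions $P_t$ are unchanged, so the published points are a fixed function of the sequence of centers.

Given the earlier centers, the point $c'$ at a node depends on $f_s$ only if $s\in I_1$. There are at most $L$ such nodes. At each of them, the argument of $\Psi_l$ in step 4 changes by a $2/p$-Lipschitz function if $b'_s=1$, and is unchanged otherwise. By Lemma B.1, $\overline\Psi$ changes by a $2$-Lipschitz function, and so $c'$ moves by at most $2\eta$.

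Adaptive composition of Gaussian mechanisms [18] gives the zCDP parameter $L(2\eta)^2/(2\sigma^2)=\rho$.

### C.2 Convergence on One Interval

Let $e=\eta/2+h/(2p)$.

**Lemma C.1.** Condition on everything generated before a call $\mathrm{Run}(I,c)$, where $I=(a,a+2^l]$. Let
$$\mathrm{Tan}(u)=\Psi_l[P_a](c)+\langle\nabla\Psi_l[P_a](c),u-c\rangle.$$
Then for every $u\in\mathbb R^d$,
$$\mathbb E\sum_{t\in I}f_t(x_t)\le\mathbb E\,\Psi_l[P_{a+2^l}](u)-\mathrm{Tan}(u)+2^le.$$

*Proof.* We use induction on $l$.

*Base case.* Write $P=P_a$, $f=f_{a+1}$ and $x=\operatorname{prox}_{hP}(c)$. Then $\mathbb E\Psi_0[P_{a+1}]=\Psi_0[P]+\Delta$, where
$$\Delta=p\big(\operatorname{env}_h(P+f/p)-\operatorname{env}_hP\big).$$
This function is $1$-Lipschitz by Lemma B.1. Strong convexity of the proximal objective gives
$$\Delta(c)\ge p\min_z\Big\{\frac{\|z-x\|^2}{2h}+\frac{f(x)-\|z-x\|}p\Big\}=f(x)-\frac h{2p}.$$
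Therefore
$$\mathbb E\Psi_0[P_{a+1}](u)-\mathrm{Tan}(u)\ge\frac{\|u-c\|^2}{2\eta}-\|u-c\|+\Delta(c)\ge f(x)-e.$$

*Induction step.* For $\zeta\sim\mathcal N(0,\sigma^2I)$, we have $\mathbb E\Psi_{l-1}[P](y+\zeta)=\Psi_l[P](y)$, and likewise for gradients. Because the losses are fixed in advance, $c'$ is deterministic under our conditioning.

Let $a'=a+2^{l-1}$. The actual coins in $I_1$ have the same law as the fresh coins, so $\mathbb E\Psi_l[P_{a'}]=\overline\Psi$.

Apply the hypothesis to the first half with comparator $c'+\zeta_1$, and average over $\zeta_1$:
$$\mathbb E\sum_{t\in I_1}f_t(x_t)\le\overline\Psi(c')-\mathrm{Tan}(c')+2^{l-1}e.$$
Apply it to the second half with comparator $u+\zeta_2$, and average over $\zeta_2$ and the coins in $I_1$:
$$\mathbb E\sum_{t\in I_2}f_t(x_t)\le\mathbb E\Psi_l[P_{a+2^l}](u)-\overline\Psi(c')-\langle\nabla\overline\Psi(c'),u-c'\rangle+2^{l-1}e.$$
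By the definition of $c'$, we have $\nabla\overline\Psi(c')=\nabla\Psi_l[P_a](c)$. Adding the two inequalities proves the claim. ∎

### C.3 Convergence on the Whole Stream

At the root, $P_0=0$ and $c=0$, so $\mathrm{Tan}\equiv Ld\sigma^2/(2\eta)$. Also,
$$\operatorname{env}_hP_T(u+\zeta)\le P_T(u)+\frac{\|\zeta\|^2}{2h},\qquad\mathbb EP_T(u)=\sum_tf_t(u).$$
Lemma C.1 with $\|u\|\le1$ now gives (2).

Take $h=\sigma\sqrt{Ldp/T}$. The last two terms of (2) then sum to $\eta L\sqrt{2dT/(p\rho)}$. Optimizing $\eta$ bounds the regret by $\big(T+2L\sqrt{2dT/(p\rho)}\big)^{1/2}$. ∎

## Appendix D: Proof of Theorem 4.1

### D.1 Privacy Analysis

Suppose a loss in batch $j$ changes. Given $x_j$, regard the first update as a constant map. The other updates are proximal maps, so all updates are nonexpansive. In Lemma B.2, we have $s_0\le2\eta$, and Lemma B.1 gives $s_i\le2h$ for $i\ge1$.

Choose $a_0=s_0/(k+1)$ and $a_i=s_i+s_0/(k+1)$ for $i\ge1$. Since $h\le2\eta/(k+1)$, this gives $\sum_ia_i^2\le36\eta^2/k$.

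In each later batch, given its starting point, $s_0=0$ and we take $a_i=s_i$. These batches contribute at most $4k^2h^2=4\eta^2/k$ in total. By composition, the zCDP parameter is at most
$$\frac{40\eta^2/k}{4h\tau}=\frac{10\eta\sqrt k}{\tau}=\rho.$$

### D.2 Convergence Analysis

Define
$$\mathcal F_j(\mu)=\int\Phi_j\,d\mu+\tau\mathcal H(\mu),\qquad V_j(\nu)=\inf_\mu\Big\{\mathcal F_j(\mu)-\frac{W_2^2(\nu,\mu)}{2\eta}\Big\},$$
where $\mu$ ranges over laws with finite entropy and second moment. We follow this potential along the law of the iterate.

**Initialization.** Let $\nu_1=\mathcal N(0,\eta\tau I)$. Then $\mathcal F_0(\mu)-\mathcal F_0(\nu_1)=\tau\,\mathrm{KL}(\mu\|\nu_1)$. Lemma B.3 gives $V_0(\nu_1)=\mathcal F_0(\nu_1)$.

**Gradient step.** Let $\nu$ and $\nu^+$ be the laws of $x_j$ and $x_j-\eta g_j$. Convexity gives
$$\|x_j-\eta g_j-u\|^2\le\|x_j-u\|^2-2\eta\big(F_j(x_j)-F_j(u)\big)+\eta^2m^2.$$
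Integrating over an optimal coupling of $\nu$ and $\mu$ yields
$$V_j(\nu^+)\ge V_{j-1}(\nu)+\mathbb EF_j(x_j)-\eta m^2/2.\tag{3}$$

**Noise followed by a proximal step.** Drop the index $j$. Let $x\sim\nu$, $y=x+\xi$ and $x'=\operatorname{prox}_{h\Phi}(y)\sim\nu'$. Let $\tilde\nu$ be the law of $\tilde y=y/(1+a)$. Strong convexity gives
$$(1+a)\|x'-u\|^2\le\|y-u\|^2+2h\big(\Phi(u)-\operatorname{env}_h\Phi(y)\big).$$
Write $\Phi=S+\|\cdot\|^2/(2\eta)$, where $S$ is $T$-Lipschitz. Completing the square,
$$\operatorname{env}_h\Phi(y)=\frac{(1+a)\|\tilde y\|^2}{2\eta}+\min_z\Big\{S(z)+\frac{1+a}{2h}\|z-\tilde y\|^2\Big\}\ge\Phi(\tilde y)-\frac{hT^2}2.$$
Also, $\mathcal H(\mathrm{law}(y))\ge\mathcal H(\tilde\nu)-ad$. Combining these facts with Lemma B.3 gives
$$(1+a)W_2^2(\nu',\mu)\le W_2^2(\nu,\mu)+2h\big(\mathcal F(\mu)-\mathcal F(\tilde\nu)+e_0\big),\qquad e_0=a\Big(\tau d+\frac{\eta T^2}2\Big).$$
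Since $h=a\eta$ and $\mathcal F(\tilde\nu)\ge V(\nu)$, it follows that
$$(1+a)\Big[\mathcal F(\mu)-\frac{W_2^2(\nu',\mu)}{2\eta}\Big]\ge V(\nu)+a\mathcal F(\tilde\nu)-ae_0\ge(1+a)V(\nu)-ae_0.$$
Hence $V(\nu')\ge V(\nu)-ae_0$. There are $k^2$ such steps in total.

**Last noise of a batch.** This increases $W_2^2$ by at most $2h\tau d$, so it lowers $V$ by at most $a\tau d$.

Summing these bounds with (3) gives, for every $\mu$,
$$\sum_j\mathbb EF_j(x_j)\le\mathcal F_k(\mu)-\mathcal F_0(\nu_1)+\eta T^2/k+2\tau d.$$
Take $\mu=\mathcal N(u,(\eta\tau/k)I)$ with $\|u\|\le1$. Then
$$\mathcal F_k(\mu)-\mathcal F_0(\nu_1)\le\sum_tf_t(u)+T\sqrt{\eta\tau d/k}+\frac1{2\eta}+\frac{\tau d}2\log k.$$
By the AM–GM inequality, the regret is
$$O\bigg(\frac1\eta+\eta\Big(\frac{T^2}k+\frac{d\sqrt k\log T}\rho\Big)\bigg).$$
Choose $k=\min\{T,\lceil(T^2\rho/(d\log T))^{2/3}\rceil\}$ and optimize $\eta$. This proves the theorem when $T^2\rho\ge d\log T$. Otherwise the claim follows from the trivial bound $2T$ for the projected iterates. ∎

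## Appendix E: Proof of Theorem 5.1

**Notation.** We may take $\delta=T^{-20}$. Let $\Lambda=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$. The constants $c,C,C_1>0$ do not depend on $C_0$.

An event is *negligible* if its probability is at most $e^{-c\Lambda}$. All variables below have second moments at most $(\Lambda T)^C$. Negligible events therefore change expectations by at most $(\Lambda T)^{-10}$, and we absorb such terms. We use standard concentration bounds for Gaussian vectors and matrices [20].

**Roadmap.** Section E.1 proves the bound $\min\{T,B,D\}$, and Section E.2 gives the main construction. Section E.3 extracts a matrix $X$ from a learner with small regret. Sections E.4 and E.5 prove two bounds involving $\|X\|_*$, and Section E.6 derives a contradiction.

### E.1 The i.i.d. Bound

This bound is essentially that of [2]. We include a proof in our model.

**Lemma E.1.** $\mathcal R\ge c\min\{T,B,D\}/\Lambda$.

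*Proof.* Take $g_t=\alpha\theta+\xi_t$ as in Lemma B.5, with $\alpha=\min\{T,B,D\}/(10T)$. Let $f_t(x)=-\langle g_t,x\rangle/\Lambda$, replaced by zero on the negligible event $\|g_t\|>\Lambda$.

Apply Lemma B.5 to $w=x_t$. By Cauchy–Schwarz, the public rounds contribute at most $\sqrt{pT}$ to $\sum_s\mathbb E\langle\xi_s,x_t\rangle$. For a private round $s$, compare with a run in which $\xi_s$ is resampled. Lemma B.4 bounds its contribution by $2/D+4\sqrt\delta$. Thus
$$\mathbb E\langle\theta,x_t\rangle\le\alpha\big(\sqrt{pT}+2T/D+1\big)\le0.4.$$
The comparator $\theta/\|\theta\|$ has expected correlation $\mathbb E\|\theta\|\ge\sqrt{2/\pi}$ with $\theta$. So the regret is at least $c\alpha T/\Lambda$. ∎

### E.2 The Hard Instance

**Proposition E.2.** Suppose $d\ge\epsilon T$, $T=km$ for integers $k$ and $m$, and
$$k\ge\Lambda^{100},\qquad Dk^{3/4}\le T,\qquad pD^2k\le T/\Lambda^6.\tag{4}$$
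Then $\mathcal R\ge cR/\Lambda$, where $R=Dk^{1/4}/\Lambda^{12}$.

The hypotheses imply
$$k^{3/2}\le d\le T^2,\qquad \max\{\sqrt T,\ T/\sqrt d\}\le D\le R/\Lambda^{13},\qquad\alpha:=R\sqrt k/T\le1.\tag{5}$$

**Hinge terms.** Split the rounds into $k$ segments of length $m$. Draw independent $\theta_j,\xi_t\sim\mathcal N(0,I/d)$. For round $t$ in segment $j$, set
$$g_t=\alpha\theta_j+\xi_t,\qquad\phi_t(x)=\Big(\frac{\alpha}{4\sqrt k}-\langle g_t,x\rangle\Big)_+.$$

**Penalty terms.** Let $N_r=T\sqrt{r/d}$, and let
$$\mathcal S=\{r\in\{1,2,4,\dots\}:D\le N_r\le D\sqrt k\}.$$
Then $|\mathcal S|\le\Lambda$, and every $r\in\mathcal S$ is at most $d$. Since $N_1\le D$, the smallest $N_r$ with $r\in\mathcal S$ is at most $\sqrt2D$. The largest is at least $D\sqrt{k/2}$.

Let $q=\lfloor d/(100\Lambda^2)\rfloor$. For $r\in\mathcal S$ and $0\le l<\Lambda$, draw $W_{r,l}\in\mathbb R^{2q\times d}$ with independent $\mathcal N(0,1/d)$ entries. Set
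$$\Sigma_r=\sum_{l<\Lambda}4^{-l}W_{r,l}^\top W_{r,l}+4^{-\Lambda}I.$$
In round $t$, draw $V_{t,r}\in\mathbb R^{r\times d}$ with independent $\mathcal N(0,\Sigma_r)$ rows. Define
$$\psi_t(x)=\sum_{r\in\mathcal S}\frac{\|V_{t,r}x\|}{\sqrt d},\qquad H(x)=T\,\mathbb E[\psi_t(x)\mid W]\ge\frac12\sum_{r\in\mathcal S}N_r\|\Sigma_r^{1/2}x\|.$$

**Losses.** Outside a negligible event, $\ell_t=\phi_t+\psi_t$ and $\psi_t$ are $C_1\Lambda$-Lipschitz. Give the learner $f_t=\ell_t/(C_1\Lambda)$ if this function is $1$-Lipschitz, and zero otherwise. The whole sequence is drawn before the interaction.

**The comparator.** Let $\Pi$ project onto the common kernel of all $W_{r,l}$, which has dimension at least $0.98d$. Put
$$u=\frac{1}{2\sqrt k}\,\Pi\sum_j\theta_j.$$
Outside a negligible event, $\|u\|\le1$ and, by (5), for all $j$ and $t$,
$$\langle\theta_j,u\rangle\ge\frac{0.8-\Lambda\sqrt{k/d}}{2\sqrt k}\ge\frac1{3\sqrt k},\qquad|\langle\xi_t,u\rangle|\le\frac\Lambda{\sqrt d}\le\frac{\alpha}{12\sqrt k}.$$
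Hence $\phi_t(u)=0$. The entries of $V_{t,r}u$ have variance at most $4^{-\Lambda}$, so also $\sum_t\psi_t(u)\le2\Lambda$ outside a negligible event.

It therefore suffices to show that $\mathbb E\sum_t\ell_t(x_t)>R/1000$. Suppose otherwise, and let $\bar x_j$ be the average point published in segment $j$. Given $\theta$ and $W$, the fresh randomness of round $t$ is independent of $x_t$. Jensen's inequality then gives
$$\frac1k\sum_j\mathbb E\Big[\Big(\frac14-\sqrt k\langle\theta_j,\bar x_j\rangle\Big)_++\frac{H(\bar x_j)}R\Big]\le\frac1{1000}.\tag{6}$$

### E.3 Removing Outliers Privately

Draw $T$ auxiliary copies of $\psi_t$, independently given $W$. Replace a copy by zero if it is not $C_1\Lambda$-Lipschitz. Let $\widehat H_j$ be the sum of these copies at $\bar x_j$, plus independent Gaussian noise of standard deviation $\Lambda^2\sqrt k/\epsilon$.

By the Gaussian mechanism, $(\widehat H_j)_{j\le k}$ is $(\epsilon,\delta)$-DP in the auxiliary samples. By Hoeffding's inequality and (5), outside a negligible event,
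$$|\widehat H_j-H(\bar x_j)|\le C\Lambda^3\big(\sqrt T+\sqrt k/\epsilon\big)\le R\quad\text{for all }j.$$

Set $z_j=\bar x_j$ if the following three conditions hold, and $z_j=0$ otherwise:

- the stream has at most $100pT$ public rounds;
- segment $j$ has at most $100pm$ public rounds;
- $\widehat H_j\le2R$.

Let $X=[z_1,\dots,z_k]\in\mathbb R^{d\times k}$. For fixed coins, $X$ is $(\epsilon,\delta)$-DP with respect to every private round and every auxiliary sample.

By Markov's inequality and (6), the expected fraction of retained segments is at least $0.9$. Using (6) again,
$$\mathbb E\sum_j\langle\theta_j,z_j\rangle\ge\frac{\sqrt k}5,\qquad\mathbb E\,H(z_j)^2\le10R^2\quad\text{for all }j.\tag{7}$$

### E.4 Following the Hinges Requires Nuclear Norm

**Lemma E.3.**
$$\mathbb E\sum_j\langle\theta_j,z_j\rangle\le C\Big(\sqrt{\frac kd}+\frac R{D\sqrt k}+R\sqrt{\frac pT}\Big)\mathbb E\|X\|_*+1.$$

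*Proof.* Condition on the coins. Apply Gram–Schmidt to obtain orthonormal $e_1,\dots,e_k$ with $z_j\in\operatorname{span}(e_1,\dots,e_j)$, using a fixed rule when $z_j$ adds no new direction. Let $Q=[e_1,\dots,e_k]$ and $w_j=\langle e_j,z_j\rangle e_j$. Define $\Gamma_{ij}=\langle e_i,\theta_j\rangle$ for $i<j$, and $\Gamma_{ij}=0$ otherwise. Then
$$\sum_j\langle\theta_j,z_j\rangle=\langle\Gamma,Q^\top X\rangle+\sum_j\langle\theta_j,w_j\rangle.$$

*Old directions.* The vector $\theta_j$ is independent of $(\theta_i,e_i)_{i<j}$. So the entries of $\Gamma$ above the diagonal are independent $\mathcal N(0,1/d)$. Outside a negligible event, $\|\Gamma\|\le C\sqrt{k/d}$, and the first term is at most $C\sqrt{k/d}\,\|X\|_*$.

*New directions.* Lemma B.5 gives $\mathbb E\langle\theta_j,w_j\rangle=\alpha\sum_t\mathbb E\langle\xi_t,w_j\rangle$, with the sum over segment $j$.

For a private round $t$, resampling $\xi_t$ gives a copy of $w_j$ that is independent of $\xi_t$. By Lemma B.4,
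$$\mathbb E\langle\xi_t,w_j\rangle\le\frac2D\,\mathbb E\|w_j\|+4\sqrt\delta.$$
If the segment has more than $100pm$ public rounds, then $w_j=0$. Otherwise, the sum of its public $\xi_t$ has norm at most $20\sqrt{pm}$, outside a negligible event.

Finally, $\sum_j\|w_j\|$ is the sum of the absolute diagonal entries of $Q^\top X$, so it is at most $\|X\|_*$. Substituting $\alpha m=R/\sqrt k$ and $\alpha\sqrt{pm}=R\sqrt{p/T}$ completes the proof. ∎

### E.5 The Penalties Limit Nuclear Norm

Call eigenvalues $\lambda_1,\dots,\lambda_d$ a *ladder* if they split into blocks $0,\dots,\Lambda$ of sizes $q_l\ge q$, with those in block $l$ lying in $[\frac124^{-l},\,2\cdot4^{-l}]$. The next lemma shows that a private algorithm cannot strongly favor one block over the next.

**Lemma E.4.** Fix a ladder and $r\in\mathcal S$. Let $\Sigma=U\operatorname{diag}(\lambda)U^\top$, where $U$ is a Haar orthogonal matrix. Suppose an $(\epsilon,\delta)$-DP algorithm receives at most $2T$ independent samples, each consisting of $r$ independent $\mathcal N(0,\Sigma)$ rows. If its output satisfies $0\preceq Z\preceq I$, then
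$$\mathbb E\operatorname{tr}Z\le C\Lambda^2\,\mathbb E\operatorname{tr}(\Sigma Z)+C\Lambda^5\frac{N_r}D\,\mathbb E\|Z\|_F+1.\tag{8}$$

*Proof.* Let $u_i$ be the columns of $U$, and let $\widetilde Z=U^\top ZU$. Let $\pi_l$ be the average of $\mathbb E\widetilde Z_{ii}$ over block $l$. For a row $v$, write $\omega_i=\langle u_i,v\rangle/\sqrt{\lambda_i}$. These are independent standard Gaussians.

Fix $i$ in block $l$ and $j$ in block $l+1$. Rotate $(u_i,u_j)$ with velocity $(u_j,-u_i)$. The derivative of the log-density of a row is $\kappa_{ij}\omega_i\omega_j$, where
$$\kappa_{ij}=\sqrt{\lambda_i/\lambda_j}-\sqrt{\lambda_j/\lambda_i},\qquad|\kappa_{ij}|\le4.$$
By Haar invariance, the derivative of $u_i^\top\mathbb E[Z\mid U]u_j$ has mean zero. Since $Z$ is bounded, we may differentiate under the integral, which gives
$$\mathbb E[\widetilde Z_{ii}-\widetilde Z_{jj}]=\kappa_{ij}\,\mathbb E\Big[\widetilde Z_{ij}\sum_{\text{rows}}\omega_i\omega_j\Big].$$
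Summing over all $i$ in block $l$ and $j$ in block $l+1$,
$$q_lq_{l+1}(\pi_l-\pi_{l+1})=\sum_t\mathbb EA_t,\qquad A_t=\sum_{\text{rows of sample }t}\ \sum_{i,j}\kappa_{ij}\widetilde Z_{ij}\omega_i\omega_j.$$

Define $A'_t$ by replacing $Z$ with the output obtained after resampling sample $t$. Then $\mathbb EA'_t=0$ and $\mathbb E|A'_t|\le4\sqrt r\,\mathbb E\|Z\|_F$. Both $|A_t|$ and $|A'_t|$ are at most $4\sqrt d\sum\|\omega\|^2$, with the sum over the rows of sample $t$. So their second moments are at most $48d^5$. Lemma B.4 yields
$$|\pi_l-\pi_{l+1}|\le\frac{2T}{q^2}\Big(8\epsilon\sqrt r\,\mathbb E\|Z\|_F+28d^{5/2}\sqrt\delta\Big).$$
Also, $\pi_0\le2\,\mathbb E\operatorname{tr}(\Sigma Z)/q$ and $\mathbb E\operatorname{tr}Z\le d\max_l\pi_l$. Sum the $\Lambda$ differences, and use $\epsilon T\sqrt r/d=N_r/D$. The $\delta$ term is at most $1$ because $d\le T^2$. ∎

**Lemma E.5.** $\mathbb E\|X\|_*\le C\Lambda^{11}\sqrt k\,R/D$.

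*Proof.* Fix $r\in\mathcal S$ and the coins. We may assume that there are at most $100pT$ public rounds, since otherwise $X=0$. By (4), the matrices $V_{t,r}$ in the public rounds have at most
$$100pTr\le100\,d\,pD^2k/T\le q$$
rows in total.

*Removing the public rows.* Represent each row as
$$v=\sum_{l<\Lambda}2^{-l}W_{r,l}^\top a_l+2^{-\Lambda}a_\Lambda,$$
with independent standard Gaussian vectors $a_l$. Condition on these vectors for all public rows. For each $l<\Lambda$, they span at most $q$ dimensions of $\mathbb R^{2q}$.

After an orthogonal change of basis, the public rows therefore depend only on the first $q$ rows $W'_l$ of $W_{r,l}$. The remaining $q$ rows $W''_l$ are still independent Gaussians. Each private or auxiliary row is a sum $v'+v''$ of conditionally independent vectors, where $v'$ involves only $W'$, and
$$v''\sim\mathcal N(0,\Sigma''),\qquad\Sigma''=\sum_{l<\Lambda}4^{-l}W_l''^\top W_l''+4^{-\Lambda}I\preceq\Sigma_r.$$

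The stacked matrix $W''$ has at most $d/100$ rows. Outside a negligible event, its singular values lie in $[0.8,1.2]$, and then the spectrum of $\Sigma''$ is a ladder. Given this spectrum, the eigenbasis may be taken to be Haar distributed.

Condition on the spectrum, on $W'$, on all $v'$, on the hinge data, and on the data for the other values of $r$. Then $X$ is an $(\epsilon,\delta)$-DP function of the samples $v''$. Apply Lemma E.4 and average. It follows that (8) holds for every function $Z$ of $X$ with $0\preceq Z\preceq I$, with $\Sigma_r$ in place of $\Sigma$ and with additive term $2$.

*Counting singular values.* Let $\mu_r=\sqrt k\,RD/N_r^2$. Obtain $Z$ from $XX^\top/\mu_r^2$ by truncating its eigenvalues at $1$. Then $\|Z\|_F^2\le\operatorname{tr}Z$, and by (7),
$$\mathbb E\operatorname{tr}(\Sigma_rZ)\le\frac1{\mu_r^2}\sum_j\mathbb E\|\Sigma_r^{1/2}z_j\|^2\le\frac{40kR^2}{\mu_r^2N_r^2}=\frac{40N_r^2}{D^2}.$$
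Since $N_r\ge D$, solving (8) gives $\mathbb E\operatorname{tr}Z\le C\Lambda^{10}N_r^2/D^2$.

At most $\operatorname{tr}Z$ singular values of $X$ are $\mu_r$ or larger. So the expected sum of those in $[\mu_r,2\mu_r]$ is at most $C\Lambda^{10}\sqrt k\,R/D$.

Consecutive values of $\mu_r$ differ by a factor of two. The largest is at least $\sqrt kR/(2D)\ge\sqrt k\ge\|X\|$. The smallest is at most $2R/(D\sqrt k)$, so the singular values below it sum to at most $2\sqrt kR/D$. Summing over $r\in\mathcal S$ proves the lemma. ∎

### E.6 Completing the Proof

*Proof of Proposition E.2.* Combining (7) with Lemmas E.3 and E.5 gives
$$\frac15\le C\Lambda^{11}\bigg(\frac RD\sqrt{\frac kd}+\frac{R^2}{D^2\sqrt k}+\frac{R^2}D\sqrt{\frac pT}\bigg)+\frac1{\sqrt k}.$$
By (4), (5) and the definition of $R$, each term in parentheses is at most $\Lambda^{-12}$. The right side is therefore $O(1/\Lambda)$, which is a contradiction for large $C_0$.

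Thus the regret, averaged over the random instance, is at least $cR/\Lambda$. Some fixed loss sequence attains this bound. ∎

*Proof of Theorem 5.1.* Let
$$k=\Big\lfloor\min\Big\{\Big(\frac T{2D}\Big)^{4/3},\ \frac T{2\Lambda^6pD^2}\Big\}\Big\rfloor.$$
Since $D\ge\sqrt T$, we have $k\le T$.

Suppose first that $k\ge\Lambda^{100}$. Apply Proposition E.2 to the first $k\lfloor T/k\rfloor\ge T/2$ rounds, and use zero losses afterwards. This gives
$$\mathcal R=\widetilde\Omega(Dk^{1/4})=\widetilde\Omega\big(\min\{(D^2T)^{1/3},\ \sqrt{DB}\}\big).$$

If instead $k<\Lambda^{100}$, then $\min\{(D^2T)^{1/3},\sqrt{DB}\}\le D\operatorname{polylog}T$, and the theorem follows from Lemma E.1. ∎
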